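\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sIn}{s^{\rm in}}
\newcommand{\sOut}{s^{\rm out}}

\begin{document}

\title{Bargaining Dynamics in Random Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an elementary graph of the Kleinberg--Tardos decomposition, edge-balanced bargaining has a convergence time (the reciprocal of its asymptotic exponential rate) that is quadratic in the size of the graph. We ask how large these graphs are in a typical market. We consider $n$ buyers and $n+d$ sellers with independent Gumbel valuations, sufficiently large gains from trade, the optimal matching, and a fixed damping parameter $0<\alpha<1$. Suppose the sellers start with zero profit. If $d/\sqrt n$ has a finite limit, the largest elementary graphs have of order $\sqrt n$ matched edges, and the convergence time divided by $n$ has an explicit, non-degenerate limit law. If $\sqrt n\ll d\ll n$, the convergence time is asymptotic in probability to $\frac{2}{\alpha\pi^2}(n/d)^2\log^2(d^2/n)$. For $0\le d\le n$ we also show that, with high probability, it is $O(\min\{n\log n,(n/d)^2\log^2n\})$ for all initial values simultaneously.
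\end{abstract}

\section{Introduction}

In an exchange network, each matched pair of players divides a sum of money, and each player's claim rests on what she could obtain from another neighbor. An outcome is balanced if it is stable and every pair divides its money according to Nash's bargaining solution. Kleinberg and Tardos~\cite{KT08} construct such an outcome one elementary graph at a time (the KT procedure). Azar et al.~\cite{ABCDP09} show that the players can reach one by repeatedly rebalancing their own agreements.

Draief and Vojnovi\'c~\cite{DV12} computed the convergence time of this edge-balanced dynamics on each kind of elementary graph. For a path of $k$ matched edges and damping parameter $\alpha$, it is asymptotic to $2k^2/(\alpha\pi^2)$. To turn this formula into a prediction about a market, we need to know $k$. \emph{How large are the elementary graphs of a typical market, and what is the resulting convergence time?} A market in which everybody can trade with the whole opposite side has diameter two, which suggests that they are small. The worst case allows them to contain every pair.

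We answer the question for $n$ buyers and $n+d$ sellers with independent Gumbel valuations, under the assumptions of Section~\ref{sec:sys}. Fix $0<\alpha<1$, and let $T_0$ be the convergence time when the sellers start with zero profit.
\begin{itemize}
\item If $d/\sqrt n\to\delta\in[0,\infty)$, the first steps of the KT procedure produce graphs of size of order $\sqrt n$. We find their joint limit law (Theorem~\ref{thm:kt}) and the limit law of $T_0/n$ (Theorem~\ref{thm:time}).
\item If $\sqrt n\ll d\ll n$, then $T_0\sim\frac{2}{\alpha\pi^2}(n/d)^2\log^2(d^2/n)$ in probability (Theorem~\ref{thm:time}). Competition thus speeds up bargaining, but only once the excess supply reaches order $\sqrt n$.
\item If $0\le d\le n$, then with high probability no initial value has a convergence time of larger order than $\min\{n\log n,(n/d)^2\log^2n\}$ (Theorem~\ref{thm:all}). This order is exact for $n^{1/2+\varepsilon}\le d\ll n$.
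\end{itemize}
The main tool is an exact description of a slight modification of the KT procedure as a Markov process with two coordinates.

\subsection{Outline of the Paper}
Section~\ref{sec:sys} defines the market, the KT procedure and the convergence time. Section~\ref{sec:main} contains the results. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conc} concludes. Three computations are deferred to the Appendix.

\section{System and Assumptions}
\label{sec:sys}

\subsection{Nash Bargaining Outcomes in a Random Market}

We use the assignment market of Shapley and Shubik~\cite{SS71}. There are $n\ge2$ buyers and $n+d$ sellers, where $0\le d=d_n\le n$, and each seller owns one good. Let $g_{ij}$, for $0\le i\le n$ and $1\le j\le n+d$, be independent standard Gumbel variables, so that the $E_{ij}=e^{-g_{ij}}$ are standard exponentials. This is the usual noise of logit models of matching~\cite{CS06}. Good $j$ is worth $g_{0j}$ to its owner and $\mu+g_{ij}$ to buyer $i$. The edge weights are therefore
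$$
w_{ij}=\mu+g_{ij}-g_{0j}.
$$
We assume $\mu\ge10\log n$, so that with high probability every trade is profitable.

Let $M$ be the heaviest matching that covers all buyers. It is almost surely unique. Relabel the sellers so that buyer $i$ is matched to seller $i$, and call them \emph{pair} $i$. An outcome gives $x_i\in[0,w_{ii}]$ to the seller of pair $i$, gives $w_{ii}-x_i$ to its buyer, and gives nothing to unmatched sellers.

We record outside options in a directed graph whose vertices are the pairs and an extra vertex $0$, with $x_0=0$. It has the following arcs:
\begin{itemize}
\item $i\to j$ of cost $w_{ii}-w_{ij}$, for distinct pairs $i$ and $j$;
\item $i\to0$ of cost $w_{ii}-w_{ij}$, for each pair $i$ and unmatched seller $j$;
\item $0\to i$ of cost $0$, the seller's option not to trade;
\item an \emph{exit arc} $i\to0$ of cost $w_{ii}$, the buyer's option not to trade.
\end{itemize}
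The \emph{slack} of an arc $i\to j$ of cost $c$ is $c+x_j-x_i$. Let $\sIn_i$ and $\sOut_i$ be the least slacks of arcs entering and leaving pair $i$. These are the amounts by which its seller and its buyer exceed their best outside options.

An outcome is \emph{stable} if all slacks are nonnegative. It is \emph{balanced} if also $\sIn_i=\sOut_i$ for every pair, and we then call this common value the \emph{level} of $i$. Cycles are always directed and simple. The slacks on a cycle add up to its cost.

\subsection{KT Procedure}

Balanced outcomes need not be unique, because a cycle found by the KT procedure can be shifted by a constant. We always shift it in the buyers' favor.

The procedure ignores exit arcs. It maintains a set $F$ of \emph{frozen} vertices whose values are fixed, and initially $F=\{0\}$. Call $\sigma$ \emph{feasible} if the other pairs can be given real values such that every arc with an end outside $F$ has slack at least $\sigma$. Contract $F$ to a root, absorbing its values into the costs. Then $\sigma$ is feasible exactly when every cycle of the contracted graph has mean cost at least $\sigma$. The least admissible values are the negatives of the distances from the root, computed with all costs reduced by $\sigma$.

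At step $r$ we take the largest feasible value $\sigma_r$ and these least values. Call an arc \emph{tight} if its slack is $\sigma_r$. The tight arcs contain a spanning tree directed away from the root, together with a \emph{closing arc} that completes a cycle. Let $v_0\to v_1\to\dots\to v_k$ be the tree path from a vertex $v_0\in F$ to the tail of the closing arc, and let $v_{k+1}$ be the head of that arc. We freeze $v_1,\dots,v_k$. They form one of two \emph{elementary graphs}:
\begin{itemize}
\item {\bf Path}: $v_{k+1}\in F$. We set $\ell=0$, and define the \emph{effective length} to be $k+1$.
\item {\bf Lasso}: $v_{k+1}=v_{m+1}$ for some $0\le m<k$. This is a cycle of $\ell=k-m$ pairs, held in place by a stem of $m$ pairs. Its effective length is $k+m+2=2k-\ell+2$.
\end{itemize}
We write $k_r$ and $\ell_r$ for the sizes at step $r$, $\Lambda$ for the largest effective length, and $\vec x^*$ for the final vector of values.

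\begin{lemma}\label{lem:reg}
With probability tending to one the market is \emph{regular}, by which we mean the following.
\begin{enumerate}
\item All weights are positive, and $0<\sigma_1<\sigma_2<\cdots$.
\item The vector $\vec x^*$ is a balanced outcome. A pair $i$ frozen at step $r$ has level $\sigma_r$, and the arcs at $i$ of slack $\sigma_r$ are exactly those of its elementary graph.
\item Distinct cycles avoiding $0$ have distinct mean costs.
\end{enumerate}
\end{lemma}

\begin{proof}
A cycle without exit arcs turns $M$ into another matching of all buyers, and its cost is the loss in weight. Hence $\sigma_1>0$. Also $\sigma_{r+1}\ge\sigma_r$, since $\sigma_r$ remains feasible.

Introduce prices $p_j=g_{0j}+x_j$, with $x_j=0$ for unmatched sellers. The arc from buyer $i$ to seller $j$ has slack $g_{ii}-p_i+p_j-g_{ij}$, and the arc $0\to j$ has slack $p_j-g_{0j}$. So each non-exit arc has its own variable $g_{ij}$, and item 3 holds almost surely.

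For each of the finitely many possible runs, the tree and the closing arc at step $r$ determine $\sigma_r$ and the prices as linear functions of $g$. The variable of any other arc with an unfrozen end does not occur in these functions. The variable of the closing arc occurs in $\sigma_r$ but not in $\sigma_{r-1}$. Almost surely, then, no other arc is tight and $\sigma_r>\sigma_{r-1}$. An arc has slack at least $\sigma_r$ if the later of its ends is frozen at step $r$. This gives item 2, provided that exit arcs are irrelevant.

With probability tending to one, $\Delta=\max g_{ij}-\min g_{ij}$ is below $3\log n$, and then all weights are positive. A cycle of two pairs shows that $\sigma_1\le\Delta$. The first pair $v$ of the first graph has $p_v=g_{0v}+\sigma_1$, and every pair $j$ has $p_j\le p_v+\Delta$. Thus $\mu+g_{ij}-p_j\ge\mu-3\Delta>0$ for all pairs $i,j$. Every buyer therefore has an outside option that is strictly better than her exit arc.
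\end{proof}

In a regular market all slacks at $\vec x^*$ are positive. So every cycle has positive cost, and $M$ is the unique maximum-weight matching.

\subsection{Convergence}

If $\vec x(t)$ converges, we define its \emph{convergence time} to be
$$
T=\frac{1}{\log(1/\rho)},\qquad \rho=\limsup_{t\to\infty}\|\vec x(t)-\vec x(\infty)\|^{1/t}.
$$
This is the reciprocal of the asymptotic exponential rate, which is the quantity computed in~\cite{DV12}. We write $T_0$ for its value when $\vec x(0)=\vec0$, and $T_{\max}$ for its supremum over all initial outcomes.

Throughout, $C$ and $c$ denote positive absolute constants, and $C_\varepsilon$ denotes a constant that depends only on $\varepsilon$.

\section{Edge-Balanced Dynamics in a Random Market}
\label{sec:main}

Fix $0<\alpha<1$, and write $[\cdot]_0^w$ for truncation to $[0,w]$. In our notation the edge-balanced dynamics is
\begin{equation}\label{eq:dyn}
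\vec x(t+1)=(1-\alpha)\vec x(t)+\alpha\Phi(\vec x(t)),\qquad
\Phi_i(\vec x)=\Big[x_i+\tfrac12(\sOut_i-\sIn_i)\Big]_0^{w_{ii}}.
\end{equation}
The expression in brackets equals
\begin{equation}\label{eq:maxmin}
\tfrac12\max_{j\to i}(x_j-c)+\tfrac12\min_{i\to j}(x_j+c),
\end{equation}
where $c$ is the cost of the arc in question. Hence $\Phi$ preserves order and is nonexpansive in the supremum norm. By Ishikawa's theorem~\cite{I76}, the averaged iterates of a nonexpansive self-map of a compact convex set in a normed space converge to a fixed point. So (\ref{eq:dyn}) always converges.

In a regular market every fixed point is balanced and has positive slacks (compare~\cite{ABCDP09}). To see this, suppose $\sIn_i\le0$ at a fixed point. Then either $\sOut_i\le\sIn_i$, or $x_i=w_{ii}$ and the exit arc has zero slack. In both cases $\sOut_i\le0$, and the converse implication is symmetric. An arc of nonpositive slack thus extends in both directions, which produces a cycle of nonpositive cost. This is impossible. Consequently $0<x_i<w_{ii}$ and $\sIn_i=\sOut_i$ for every pair.

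Let $\vec x(t)$ converge to $\vec x$, and put $\vec y(t)=\vec x(t)-\vec x$ and $y_0=0$. Let ${\rm In}(i)$ and ${\rm Out}(i)$ be the other ends of the arcs that attain $\sIn_i$ and $\sOut_i$ at $\vec x$. For all large $t$,
\begin{equation}\label{eq:local}
y_i(t+1)=(1-\alpha)y_i(t)+\frac\alpha2\Big(\max_{j\in{\rm In}(i)}y_j(t)+\min_{j\in{\rm Out}(i)}y_j(t)\Big).
\end{equation}

\subsection{Path and Lasso}

We first express $T_0$ through the KT decomposition.

\begin{theorem}\label{thm:rate}
Consider a regular market, and suppose $0\le x_i(0)<x_i^*$ for every pair $i$. Then $\vec x(t)\to\vec x^*$, and
$$
T=\frac{-1}{\log(1-\alpha+\alpha\cos(\pi/\Lambda))}=\frac{2\Lambda^2}{\alpha\pi^2}\,[1+O(\Lambda^{-2})].
$$
In particular, this is the value of $T_0$.
\end{theorem}

\begin{proof}
The limit $\vec x$ is balanced, and $\vec x\le\vec x^*$ by monotonicity. Suppose that $\max_i(x_i^*-x_i)=\Delta>0$ is attained at $i$. Let $j$ precede $i$ on the tree path of its elementary graph. By (\ref{eq:maxmin}), $\Delta\le\frac12(x_j^*-x_j)+\frac12\Delta$, so the maximum is attained at $j$ too. Repeating this step leads to vertex $0$, which is a contradiction. Thus $\vec x=\vec x^*$.

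Put $\vec u(t)=\vec x^*-\vec x(t)$. Monotonicity gives $\vec u(t+1)\ge(1-\alpha)\vec u(t)$, so all coordinates stay positive. By (\ref{eq:local}) and Lemma~\ref{lem:reg}, for large $t$ each elementary graph satisfies
\begin{equation}\label{eq:block}
u_{v_h}(t+1)=(1-\alpha)u_{v_h}(t)+\tfrac\alpha2\big(u_{v_{h-1}}(t)+u_{v_{h+1}}(t)\big),\qquad1\le h\le k.
\end{equation}
The only exception is the junction $h=m+1$ of a lasso, where $u_{v_m}$ is replaced by $\min(u_{v_m},u_{v_k})$.

Let $\phi$ be $\pi$ divided by the effective length of the graph. For a path, $\sin((k+1)\phi)=0$. For a lasso, $\sin((k+1)\phi)=\sin((m+1)\phi)$. In both cases, when the values outside the graph are set to zero, $(\sin h\phi)_{1\le h\le k}$ is a positive eigenvector of the linear system (\ref{eq:block}). Its eigenvalue is $\lambda=1-\alpha+\alpha\cos\phi$.

Omitting the minimum at every junction bounds $\vec u(t)$ above by a nonnegative, block triangular linear system. Its spectral radius is the largest of the numbers $\lambda$. This proves the upper bound on $T$.

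For the lower bound, note that in a lasso $(m+1)\phi\le\pi/2$. Hence $\sin k\phi=\sin((m+2)\phi)\ge\sin m\phi$, and the sine vector is also an eigenvector of the system with the minimum. The values outside the graph are nonnegative. By induction on $t$, there is an $\eta>0$ with $u_{v_h}(t)\ge\eta\lambda^t\sin h\phi$ for all large $t$.
\end{proof}

The formula for a path is that of~\cite{DV12}. In a lasso the stem counts twice, as it does in their blossom with an even loop.

\subsection{Sizes of the Elementary Graphs}

For $\delta\ge0$, let $\eta_1,\eta_2,\dots$ be independent Gamma$(2)$ variables and put
$$
X_r=\sqrt{\delta^2/4+\eta_1+\dots+\eta_r}\quad(r\ge0),\qquad\kappa_r=X_r-X_{r-1}\quad(r\ge1).
$$
Given these, let the $I_r$ be independent Bernoulli variables with means $\kappa_r/(X_r+X_{r-1})$. Independently of all this, let the $U_r$ be independent and uniform on $[0,1]$, and let $S_1<S_2<\cdots$ be a Poisson process of unit rate.

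\begin{theorem}\label{thm:kt}
If $d/\sqrt n\to\delta\in[0,\infty)$, then for every fixed $R$,
$$
\Big(n\sigma_r,\ \frac{k_r}{\sqrt n},\ \frac{\ell_r}{\sqrt n},\ {\bf1}_{\{\ell_r>0\}}\Big)_{r\le R}\ \Longrightarrow\ \big(S_r,\ \kappa_r,\ \kappa_rI_r\sqrt{U_r},\ I_r\big)_{r\le R}.
$$
\end{theorem}

The theorem rests on an exact description of a slightly modified procedure. Let each \emph{cell} $(i,j)$, with $0\le i\le n$ and $1\le j\le n+d$, carry an independent unit-rate Poisson process on $(0,\infty)$ whose first point is $E_{ij}$. If $E'_{ii}$ is the second point in the cell of pair $i$, add a self-loop at $i$ of cost $\log(E'_{ii}/E_{ii})$. The \emph{modified procedure} is the KT procedure on this graph. Its lassos may have $\ell=1$.

Put $b_j=e^{-p_j}$, $a_i=E_{ii}/b_i$ and $a_0=1$. The arc given by a point $E$ of cell $(i,j)$ then has slack $\log(E/(a_ib_j))$.

We regard $\sigma$ as time, so that the $r$th graph is frozen at time $\sigma_r$. Let $N$ be the number of unfrozen pairs. Let $A$ be the sum of the $a_i$ over $F$, and let $B$ be the sum of the $b_j$ over frozen pairs and unmatched sellers. Define
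$$
z=e^\sigma AB.
$$
For $\xi>0$ and $k\ge0$, write
$$
\theta=\frac1{1+\xi},\quad q=1-\theta,\quad G_k=q^k\prod_{i=0}^{k-1}\frac{N-i}{N+i},\quad
\pi_k=G_k-G_{k+1}=G_k\Big(\theta+\frac{2kq}{N+k}\Big).
$$
Let $\sfP$ be the law of $\xi$ with density proportional to $q^Ne^{-z\xi}/(\xi(1+\xi))$.

\begin{proposition}\label{prop:markov}
In the modified procedure, $(N,z)$ is a Markov process with the following description.
\begin{enumerate}
\item Initially $N=n$, and $z$ is the product of independent ${\rm Beta}(d+1,n)$ and ${\rm Gamma}(d)$ variables ($z=0$ if $d=0$). Between jumps, $dz/d\sigma=z$.
\item Jumps carry a mark $\xi$. For $1\le\ell\le k\le N$, a path of $k$ pairs is frozen at rate $(k+1)(z/\theta)\pi_k\,\sfP(d\xi)$, and a lasso of sizes $(k,\ell)$ is frozen at rate $2\ell\pi_k\,\sfP(d\xi)$.
\item The state after a jump is $(N-k,z')$, where $z'=(\theta+W)(z/\theta+V)$. Given the mark and the shape, $V$ and $W$ are independent. The law of $V$ is ${\rm Gamma}(2k)$ for a path and ${\rm Gamma}(2k+1)$ for a lasso. The law of $W/q$ is a mixture of ${\rm Beta}(2k,N-k)$ and ${\rm Beta}(2k+1,N-k)$, with $W=q$ if $k=N$.
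\item The total jump rate is $N+z\EE_\sfP\xi$, where $z\EE_\sfP\xi\le\min(N,\sqrt{Nz})$. This term is read as zero when $z=0$.
\end{enumerate}
Moreover, the original and the modified procedure agree up to time $s$ with probability at least $1-2(e^s-1)$.
\end{proposition}

The proof is in Section~\ref{app:markov}. For $z>0$, integrating the derivative of $q^Ne^{-z\xi}$ gives
\begin{equation}\label{eq:ibp}
z\,\EE_\sfP[\xi(1+\xi)]=N.
\end{equation}
Hence $\sfQ(d\xi)=N^{-1}z\xi(1+\xi)\sfP(d\xi)$ is a probability law. We prove the following estimates in Section~\ref{app:est}.

\begin{lemma}\label{lem:est}
Consider a jump from the state $(N,z)$, and let $0<\varepsilon\le1$.
\begin{enumerate}
\item If $z>0$ and $v\ge0$, then $\sfQ(\xi\ge(1+\varepsilon)\sqrt{N/z}+v)\le e^{-\varepsilon zv/2}$.
\item If $N/n\to1$, $\liminf z>0$ and $z=o(n)$, then $\xi\sqrt{z/n}\to1$ in probability under both $\sfP$ and $\sfQ$.
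\item If $z\ge1$ and $L\ge0$, then $\PP(k\ge L,\ \xi\in d\xi)\le C_\varepsilon e^{-(1-\varepsilon)L\theta}\sfQ(d\xi)$. If we also require a lasso, the bound improves by a factor $1/z$.
\item If $z\ge1$, then $\PP(z'-z\ge c)\ge1/4$ for an absolute constant $c>0$. If $1\le z\le2N$, then $\EE(z'-z)\le C$ and $\EE k\le C\sqrt{N/z}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kt}]
The claimed times $\sigma_r$ tend to zero, so it suffices to treat the modified procedure. We show by induction on $r$ that the stated convergence holds, jointly with the convergence of $z$ after step $r$ to $4X_r^2$. For $r=0$, item 1 of Proposition~\ref{prop:markov} gives $z\to\delta^2$ in probability.

Consider states with $N/n\to1$ and $z\to4x^2$, where $x\ge0$. The jump rate is $n(1+o(1))$. So $n$ times the waiting time converges to a standard exponential, and $z$ changes by $o(1)$ while we wait. Under $\sfP$, in probability,
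\begin{equation}\label{eq:conc}
\theta\sqrt n\to2x,\qquad\frac{z}{\theta\sqrt n}\to2x.
\end{equation}
For $x>0$ this is item 2 of Lemma~\ref{lem:est}. For $x=0$, the first limit follows by comparison, because $\theta$ is stochastically increasing in $z$. The second follows from $\EE_\sfP[z/\theta]\le z+\sqrt{Nz}$.

Let $k/\sqrt n\to\kappa>0$ and $\ell/\sqrt n\to\lambda\in(0,\kappa)$, and put $x'=x+\kappa$. On marks satisfying (\ref{eq:conc}),
$$
G_k\to e^{-2x\kappa-\kappa^2}=e^{x^2-x'^2},\qquad\sqrt n\,\pi_k\to2x'e^{x^2-x'^2}.
$$
Divide the rates in Proposition~\ref{prop:markov} by the total rate, and rescale $k$ and $\ell$ by $\sqrt n$. By Fatou's lemma, the lower limits of the resulting densities, restricted to such marks, are at least
$$
2x\kappa\cdot2x'e^{x^2-x'^2}\,d\kappa\quad\hbox{for a path},\qquad
2\lambda\cdot2x'e^{x^2-x'^2}\,d\lambda\,d\kappa\quad\hbox{for a lasso}.
$$
Integrating out $\lambda$ and adding the two gives $\eta e^{-\eta}d\eta$, where $\eta=x'^2-x^2=2x\kappa+\kappa^2$. This has total mass one. By Scheff\'e's lemma these are the limiting densities, and (\ref{eq:conc}) also holds for the mark of the jump.

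Given $\kappa$, a lasso has limiting probability $\kappa/(2x+\kappa)$, and then $\lambda/\kappa$ has the law of $\sqrt{U_1}$. The limit does not depend on the waiting time. Finally, $W\sqrt n$ and $V/\sqrt n$ both tend to $2\kappa$, so $z'\to(2x+2\kappa)^2=4x'^2$. This completes the induction.
\end{proof}

{\bf Observations}. For $d=0$ the first graph is a lasso, and its cycle is the alternating cycle of least mean cost for the optimal matching. Since $\eta_1U_1$ is exponential, the length of this cycle satisfies $\PP(\ell_1>v\sqrt n)\to e^{-v^2}$.

\subsection{Convergence Time from Zero Profits}

With the notation of Theorem~\ref{thm:kt}, let
$$
Z_\delta=\max_{r\ge1}\ \kappa_r\big(1+I_r(1-\sqrt{U_r})\big).
$$
Since $\kappa_r\le\eta_r/X_r\to0$ almost surely, $Z_\delta$ is finite and positive. It is not constant, because $\kappa_1$ is unbounded.

\begin{theorem}\label{thm:time}
Fix $0<\alpha<1$.
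\begin{enumerate}
\item If $d/\sqrt n\to\delta\in[0,\infty)$, then
$$
\frac{\Lambda}{\sqrt n}\Longrightarrow Z_\delta\qquad\hbox{and}\qquad\frac{T_0}{n}\Longrightarrow\frac{2}{\alpha\pi^2}Z_\delta^2.
$$
\item If $d/\sqrt n\to\infty$ and $d/n\to0$, then, in probability,
$$
\Lambda=\frac nd\log\frac{d^2}{n}\cdot[1+o(1)]\qquad\hbox{and}\qquad T_0=\frac{2}{\alpha\pi^2}\Big(\frac nd\log\frac{d^2}{n}\Big)^2\cdot[1+o(1)].
$$
\end{enumerate}
\end{theorem}

{\bf Observations}. In a market with equal sides, the convergence time is linear in the number of pairs and remains random in the limit. It is decided by the first few elementary graphs, which contain a vanishing fraction of the players. Adding $o(\sqrt n)$ sellers leaves the limit law unchanged.

The proof uses two lemmas that rule out long graphs late in the procedure.

\begin{lemma}\label{lem:late}
Fix $0<\varepsilon\le1/100$. Let $L/\log n\to\infty$, let $J\ge1$ be an integer, and suppose that $\nu=(1-4\varepsilon)L\sqrt{J/n}$ is at least $1$. In the modified procedure, the expected number of jumps with $k\ge L$ from states with $z\ge J$ is at most $C_\varepsilon Je^{-\nu}+o(1)$. The expected number of lassos among them is at most $C_\varepsilon e^{-\nu}+o(1)$.
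\end{lemma}

\begin{proof}
Let $z\ge1$. By item 1 of Lemma~\ref{lem:est}, outside a set of $\sfQ$-probability $e^{-\varepsilon^2\sqrt n/2}$ we have
$$
1/\theta\le1+(1+2\varepsilon)\sqrt{n/z}\le(1+3\varepsilon)\max\big(\sqrt{n/z},1/\varepsilon\big).
$$
Item 3 therefore bounds the probability that $k\ge L$ by
$$
C_\varepsilon\Big(e^{-\nu\sqrt{z/J}}+e^{-(1-4\varepsilon)\varepsilon L}+e^{-\varepsilon^2\sqrt n/2}\Big).
$$
There are at most $n$ jumps, so the last two terms contribute $o(1)$.

The coordinate $z$ never decreases. By item 4, for each integer $j\ge1$ the expected number of jumps from states with $z\in[j,j+1)$ is at most $C$. Comparison with an integral gives $\sum_{j\ge J}e^{-\nu\sqrt{j/J}}\le5Je^{-\nu}$, which proves the first bound. For lassos there is a further factor $1/z\le1/J$.
\end{proof}

A \emph{level path} of a balanced outcome is a directed path of distinct pairs that have a common level $\sigma$, and whose arcs all have slack $\sigma$. The next lemma concerns the original market and all of its balanced outcomes at once. It is proved in Section~\ref{app:paths}.

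\begin{lemma}\label{lem:paths}
Let $n\ge10$, $0\le d\le n$, $1\le L\le n/2$ and $s\ge0$. The probability that some balanced outcome with matching $M$ has a level path of $L$ pairs at a level of at least $s$ is at most
$$
Cn^3\exp\Big(-sL-\frac{L(L-1+d)}{3n}\Big).
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Theorem~\ref{thm:rate} it is enough to prove the claims about $\Lambda$. Fix $s>0$. By Lemma~\ref{lem:paths}, with high probability the graphs that the original procedure finds after time $s$ have $O(s^{-1}\log n)$ pairs. This is negligible in both regimes. Up to time $s$ the two procedures agree, except with probability $2(e^s-1)$. Since $s$ is arbitrary, we may work with the modified procedure, provided that our lower bounds come from graphs found at time $o(1)$.

{\bf Item 1}. By Theorem~\ref{thm:kt}, the largest effective length in the first $R$ steps, divided by $\sqrt n$, converges to the maximum of the first $R$ terms in $Z_\delta$.

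Fix $\zeta>0$ and apply Lemma~\ref{lem:late} with $\varepsilon=1/100$ and $L=\zeta\sqrt n$. If $J$ is a large constant, then with probability close to one no jump from a state with $z\ge J$ has $k\ge\zeta\sqrt n$. After step $R$ the coordinate $z$ converges in law to $4X_R^2$, which exceeds $J$ with probability close to one when $R$ is large. Effective lengths are at most $2k+2$. Letting $R\to\infty$ and then $\zeta\to0$ proves the claim.

{\bf Item 2}. Put $D=d^2/n$ and $L_0=(n/d)\log D$. Then $D\to\infty$, $D=o(n)$ and $L_0/\log n\to\infty$. By Proposition~\ref{prop:markov}, the initial value of $z$ is $D(1+o(1))$ in probability. Fix $0<\varepsilon\le1/100$.

For the upper bound, use Lemma~\ref{lem:late} with $J=\lfloor(1-\varepsilon)D\rfloor$. For $L=(1+10\varepsilon)L_0$ and large $n$ we have $\nu\ge(1+\varepsilon)\log D$, so with high probability no graph has $k\ge L$. For $L=L_0/3$ we have $\nu\to\infty$, so with high probability no lasso has $k\ge L_0/3$. Hence $\Lambda\le(1+10\varepsilon)L_0+1$ with high probability.

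For the lower bound, consider the first $R=\lceil D^{1-\varepsilon}\rceil$ jumps, and stop if $N<n/2$ or $z\notin[D/2,2D]$. By item 4 of Lemma~\ref{lem:est}, in expectation these jumps reduce $N$ by $O(Rn/d)=o(n)$ and increase $z$ by $O(R)=o(D)$. They take expected time $O(R/n)=o(1)$. So, with high probability, all $R$ jumps occur at time $o(1)$, from states with $N=n(1-o(1))$ and $z=D(1+o(1))$.

In such a state, $\xi=(1+o(1))n/d$ in $\sfQ$-probability. Let $L=\lceil(1-3\varepsilon)L_0\rceil$. Paths with $k\ge L$ occur at rate at least $\EE_\sfP[LG_Lz/\theta]=N\EE_\sfQ[LG_L/\xi]$, and the total rate is at most $2N$. We have $q^L\ge e^{-L/\xi}$. Also $\prod_{i<L}\frac{N-i}{N+i}\to1$, because $L^2/n\to0$. Thus, for large $n$, each jump has $k\ge L$ with conditional probability at least $D^{-1+2\varepsilon}$. Since $RD^{-1+2\varepsilon}\to\infty$, one of them does so with high probability.
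\end{proof}

\subsection{Arbitrary Initial Values}

Other initial values may lead to other balanced outcomes. Their elementary graphs can be different, and several of them can share a level. Nevertheless, the following bound holds.

\begin{theorem}\label{thm:all}
Let $0\le d\le n$ and $0<\alpha<1$, and put $\beta=\min(\alpha,1-\alpha)$. With probability tending to one,
$$
T_{\max}\le\frac C\beta\min\Big\{n\log n,\ \Big(\frac nd\log n\Big)^2\Big\},
$$
where the second term is infinite if $d=0$.
\end{theorem}

{\bf Observations}. Since $T_{\max}\ge T_0$, Theorem~\ref{thm:time} shows that this order is exact when $n^{1/2+\varepsilon}\le d=o(n)$ for a fixed $\varepsilon>0$. When $d=O(\sqrt n)$, the lower and upper bounds differ by a factor $\log n$.

\begin{lemma}\label{lem:local}
In a regular market, suppose that $\vec x(t)$ converges to an outcome whose level paths have at most $L$ pairs. Then $T\le(2L+1)^2/\beta$.
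\end{lemma}

\begin{proof}
Let $\phi=\pi/(4L+2)$ and $f(h)=\sin h\phi$, and fix $\rho$ with $1-\beta(1-\cos\phi)<\rho<1$. We show that $y_i(t)=O(\rho^t)$ for every pair $i$, by induction over the levels. This suffices, because $1-\cos\phi\ge(2L+1)^{-2}$.

Let $K$ be the set of pairs at level $\sigma$. For $i\in K$, the sets ${\rm In}(i)$ and ${\rm Out}(i)$ contain only members of $K$, pairs of lower level, and $0$. Merge the last two kinds into one vertex $\partial$, with $y_\partial=0$. Let $H$ be the graph on $K\cup\{\partial\}$ formed by the arcs of slack $\sigma$ at members of $K$. The in- and out-neighbors of $i\in K$ in $H$ are then ${\rm In}(i)$ and ${\rm Out}(i)$. By the induction hypothesis, (\ref{eq:local}) holds on $H$ up to an error $O(\rho^t)$. Every finite distance in $H$ is at most $2L$.

Let $Y(t)$ be the least nonnegative number such that $y_i-y_j\le Y(t)f(h)$ whenever the distance $h$ from $i$ to $j$ is finite. Take such $i,j\in K$ with $h\ge1$. On a shortest path from $i$ to $j$, let $i^+$ follow $i$ and let $j^-$ precede $j$. Let $i^-$ attain the maximum in (\ref{eq:local}) at $i$, and let $j^+$ attain the minimum at $j$. Up to the error term,
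$$
y_i(t+1)\le(1-\alpha)y_i+\tfrac\alpha2(y_{i^-}+y_{i^+}),\qquad y_j(t+1)\ge(1-\alpha)y_j+\tfrac\alpha2(y_{j^-}+y_{j^+}).
$$
The difference of the right-hand sides is a convex combination of differences $y_a-y_b$, as follows:
$$
\begin{array}{l|l|l}
(a,b)&\hbox{weight of each}&\hbox{distance at most}\\\hline
(i^-,j),\ (i,j^+)&\beta/2&h+1\\
(i^+,j),\ (i,j^-)&\beta/2&h-1\\
(i^-,j^-),\ (i^+,j^+)&(\alpha-\beta)/2&h\\
(i,j)&1-\alpha-\beta&h
\end{array}
$$
Since $f$ increases on $[0,2L+1]$, this combination is at most $Y(t)f(h)(1-2\beta(1-\cos\phi))$. If $i$ or $j$ is $\partial$, only the other vertex moves, and the factor is $1-\alpha(1-\cos\phi)$. Hence $Y(t)=O(\rho^t)$. That is,
\begin{equation}\label{eq:reach}
y_i(t)\le y_j(t)+O(\rho^t)\quad\hbox{whenever $j$ is reachable from $i$ in $H$.}
\end{equation}

A cycle of $H$ inside $K$ has mean cost $\sigma$, so by regularity there is at most one. Call it $\mathcal C$, if it exists. Every vertex of $K$ can reach $\partial$ or $\mathcal C$, and can be reached from $\partial$ or $\mathcal C$. By (\ref{eq:reach}), it remains only to show that the mean $\bar y(t)$ over $\mathcal C$ is $O(\rho^t)$.

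If $\partial$ is reachable from $\mathcal C$, then $\bar y\le O(\rho^t)$ by (\ref{eq:reach}). Otherwise, the only out-neighbor of a vertex of $\mathcal C$ is its successor, since any other would create a second cycle. Summing (\ref{eq:local}) over $\mathcal C$ then gives $\bar y(t+1)\ge\bar y(t)$ for large $t$. As $\bar y(t)\to0$, it follows that $\bar y(t)\le0$ for large $t$. The lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $s=0$ and $L=1+\lceil\min\{\sqrt{12n\log n},\,12(n/d)\log n\}\rceil$ in Lemma~\ref{lem:paths}. With probability $1-O(1/n)$, no balanced outcome has a level path of $L$ pairs. Now apply Lemmas~\ref{lem:reg} and~\ref{lem:local}.
\end{proof}

\section{Related Work}
\label{sec:related}

Balanced outcomes and their dynamics go back to Rochford~\cite{R84} and to Cook and Yamagishi~\cite{CY92}. Roth and Sotomayor~\cite{RS88} showed that in two-sided markets they form a lattice, and $\vec x^*$ is the extreme point that favors the buyers. The decomposition is due to Kleinberg and Tardos~\cite{KT08}. Our version of it is close to the parametric shortest path and minimum-balance algorithms described by Young, Tarjan and Orlin~\cite{YTO91}, who also report experiments on random graphs.

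The closest work is that of Draief and Vojnovi\'c~\cite{DV12}, whose sine eigenvectors we use in Theorem~\ref{thm:rate}. They study elementary graphs in isolation. Celis, Devanur and Peres~\cite{CDP10} obtain polynomial bounds for a class of unweighted networks through random-turn games. Bayati et al.~\cite{BBCKM10} analyze a different dynamics, which also finds the matching. Updates of the form (\ref{eq:maxmin}) appear in $L_\infty$ matrix balancing, where Schulman and Sinclair~\cite{SS17} analyze a two-phase variant, and in Lipschitz learning, studied by Amir, Nazarov and Peres~\cite{ANP25}. The comparison of pairs of vertices in Lemma~\ref{lem:local} adapts the modulus-of-continuity argument of~\cite{ANP25} to directed graphs. These works treat given or worst-case instances. We know of no earlier determination of the convergence time of edge balancing, or of the sizes of the largest KT graphs, in a random market.

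Hassidim and Romm~\cite{HR14} study stable outcomes of random assignment games with bounded weights. They show that one extra player already drives the share of the long side to zero. Ashlagi, Kanoria and Leshno~\cite{AKL17} find a similarly abrupt effect in markets without transfers. In our model the convergence time responds only to an imbalance of order $\sqrt n$ or more.

Mordant~\cite{M26} changes variables to shortest-path dual potentials, with a directed-tree factor, to prove a central limit theorem for the random assignment problem with uniform costs. Our computations start from a change of variables of the same kind. Spanning trees of tight edges in assignment problems are also studied in~\cite{CSS26}. For independent exponential arc costs, the cycle of least mean cost has either bounded length or length of order $\log^3n$~\cite{MW13,DSW15}. The cycle in Theorem~\ref{thm:kt}, whose costs are measured against an optimal matching, is much longer.

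\section{Conclusion}
\label{sec:conc}

In a Gumbel market with nearly equal sides, the largest elementary graphs have of order $\sqrt n$ matched edges. The quadratic law for a single graph therefore gives a convergence time of order $n$ for the market, when sellers start with zero profit. An excess of $d$ sellers, with $\sqrt n\ll d\ll n$, reduces it to order $(n/d)^2\log^2(d^2/n)$.

Three questions remain. We do not know whether $T_{\max}$ is of order $n$ when $d=0$. Our calculations rely on the Gumbel law, and we have not shown that the limit laws extend to other distributions. Finally, we have determined asymptotic rates, and have not bounded the transient before (\ref{eq:local}) takes hold.

\section{Appendix}

We use the weighted form of Cayley's formula. Give weights of total $S$ to a root and $N$ other vertices. Weight each spanning tree directed away from the root by the product, over its arcs, of the weights of their tails. The total weight of these trees is the weight of the root times $S^{N-1}$.

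\subsection{Transition Rates}
\label{app:markov}

We prove Proposition~\ref{prop:markov}. Fix a possible history, consisting of the set of unmatched sellers and the first $r$ elementary graphs. Regard row $0$ and the unmatched sellers as frozen. Call a cell \emph{old} if its row and column are both frozen, and \emph{new} otherwise. The frozen values and the times $\sigma_1,\dots,\sigma_r$ are functions of the old cells.

For $\sigma\ge\sigma_r$, the procedure produces this history, and nothing more before time $\sigma$, exactly when the following two conditions hold, up to a null set.
\begin{itemize}
\item[(a)] We have $0<\sigma_1<\dots<\sigma_r$. Each arc in an old cell has slack at least the time at which the later of its ends is frozen.
\item[(b)] The remaining $N$ buyers and $N$ sellers can be matched and given values so that every point in a new cell, other than the matched points, has slack at least $\sigma$.
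\end{itemize}
Necessity is clear. Conversely, (a) and (b) give nonnegative slacks, which certify that the matching is optimal. They also show that each $\sigma_j$ is feasible at step $j$. The $j$th graph contains a cycle of the contracted graph with mean cost $\sigma_j$, so no larger value is feasible. Its values are the least ones, because it is reached from $F$ by tight arcs.

Old and new cells are independent. Given the past at time $\sigma$, the new cells are thus Poisson processes conditioned on (b).

{\bf The probability of (b).} Put $\tau=e^\sigma$. Let $S=A+\sum_ia_i$ and $B'=B+\sum_ib_i$, where the sums run over unfrozen pairs and use their least values. Almost surely these values determine a unique tree of tight arcs. Let $i'$ denote the parent of $i$ in it.

The matched points are at $a_ib_i$ and the tree points are at $\tau a_{i'}b_i$. No other point of a new cell $(i,j)$ lies below $\tau a_ib_j$. The logarithms of the $2N$ specified points are a unimodular linear function of the $\log a_i$ and $\log b_i$, up to a translation. By the multivariate Mecke formula~\cite[Chapter 4]{LP17}, a given matching and tree have density
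\begin{equation}\label{eq:dens}
e^{-\tau(SB'-AB)}\prod_i(a_ib_i)(\tau a_{i'}b_i)\,\frac{da_i}{a_i}\frac{db_i}{b_i}.
\end{equation}
Substitute $\xi=(S-A)/A$, $\omega_i=a_i/S$ and $\gamma_i=\tau Sb_i$. The exponent becomes $-z\xi-\sum_i\gamma_i$. There are $N!$ matchings, and the sum of $\prod_ia_{i'}$ over trees is $AS^{N-1}$. Integrating, we find that (b) has probability
\begin{equation}\label{eq:h}
h(\sigma)=\tau^{-N}\int_0^\infty N\xi^{N-1}(1+\xi)^{-N-1}e^{-z\xi}\,d\xi.
\end{equation}
The same factorization gives the conditional law given (b):
\begin{itemize}
\item $\xi$ has law $\sfP$;
\item independently, $(\omega_i/q)_i$ is uniform on the simplex, and the $\gamma_i$ are independent Gamma$(2)$ variables;
\item given these, a tree on the contracted graph has probability $\theta^{-1}\prod_i\omega_{i'}$, where the root has weight $\theta$.
\end{itemize}
Since $z=\tau AB$, the total jump rate is $-h'/h=N+z\EE_\sfP\xi$. The bounds in item 4 follow from (\ref{eq:ibp}) and the Cauchy--Schwarz inequality.

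{\bf The jumps.} At a jump, the tight arcs split uniquely into a tree and a closing arc. This arc leads from some pair $v_k$ to a frozen seller, to an ancestor of $v_k$, or to $v_k$ itself. Its point $E$ multiplies (\ref{eq:dens}) by $E\,d\log E$. If the other specified points are held fixed, $d\log E$ equals $d\sigma$ times the number of arcs of the closed cycle. The extra factor per unit time is therefore
$$
(k+1)\tau a_{v_k}B=(k+1)\frac z\theta\,\omega_{v_k}\quad\hbox{for a path},\qquad
\ell\tau a_{v_k}b_{v_{m+1}}=\ell\omega_{v_k}\gamma_{v_{m+1}}\quad\hbox{for a lasso}.
$$
Let $W=\sum_{h\le k}\omega_{v_h}$ and $V=\sum_{h\le k}\gamma_{v_h}$. By Cayley's formula, the tree contains the path from the root through $v_1,\dots,v_k$ with probability $\omega_{v_1}\cdots\omega_{v_{k-1}}(\theta+W)$. There are $N!/(N-k)!$ choices of these vertices. For any bounded function $\psi$, the Dirichlet integral gives
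$$
\frac{N!}{(N-k)!}\,\EE[\omega_{v_1}\cdots\omega_{v_k}\psi(W)\mid\xi]=G_k\,\EE\,\psi\big(q\,{\rm Beta}(2k,N-k)\big).
$$
Taking $\psi(W)=\theta+W$ yields $\pi_k$. Weighting the beta law by $\theta+W$ yields the stated mixture. For a lasso, the factor $\gamma_{v_{m+1}}$ contributes its mean $2$ and raises the shape of $V$ by one. Finally,
$$
z'=\tau\Big(A+\sum_{h\le k}a_{v_h}\Big)\Big(B+\sum_{h\le k}b_{v_h}\Big)=(\theta+W)(z/\theta+V).
$$
These rates depend on the past only through $(N,z)$. This proves items 2 and 3 and the Markov property.

{\bf The initial state.} At time zero $A=1$. Before conditioning on (b), $B$ is the sum of the $d$ exponentials $E_{0j}$ of the unmatched sellers. For $d\ge1$, multiply its density by (\ref{eq:h}) and change variables from $\xi$ to $\theta$. The result is proportional to $z^{d-1}(1-\theta)^{n-1}e^{-z/\theta}\,d\theta\,dz$. So $\theta$ and $z/\theta$ are independent, with laws Beta$(d+1,n)$ and Gamma$(d)$.

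{\bf The self-loops.} At time zero $E_{ii}=\omega_i\gamma_i$, so $\EE\sum_iE_{ii}\le2$. Given all first points, the self-loop at $i$ has cost at most $s$ with probability at most $(e^s-1)E_{ii}$. If there is no such self-loop, the two procedures agree up to time $s$. \qed

\subsection{Estimates for One Jump}
\label{app:est}

We prove Lemma~\ref{lem:est}. The logarithmic derivatives of the densities of $\sfQ$ and $\sfP$ are, respectively,
$$
\frac{N}{\xi(1+\xi)}-z\qquad\hbox{and}\qquad\frac{N-1-2\xi}{\xi(1+\xi)}-z.
$$
Both are at most $-\varepsilon z/2$ for $\xi\ge(1+\varepsilon)\sqrt{N/z}$. Comparing each density with its translate by $v$ proves item 1 for both laws. In the setting of item 2, both derivatives are eventually at least $\varepsilon z$ for $\xi\le(1-\varepsilon)\sqrt{N/z}$. The same comparison then bounds the probability that $\xi\le(1-2\varepsilon)\sqrt{N/z}$ by $e^{-\varepsilon^2\sqrt{Nz}}$. Together with the upper tail, this proves item 2. Item 1 also implies
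\begin{equation}\label{eq:mom}
\EE_\sfQ(1+\xi)^2\le C(1+N/z)\qquad(z\ge1).
\end{equation}

For item 3, note that $(\pi_k)_{k\ge0}$ is a probability law with tails $G_k\le q^k$. It is therefore dominated by the geometric law of mean $\xi$. For an integer $L\ge1$, this gives
$$
\sum_{k\ge L}(k+1)\pi_k\le q^L(L+1+\xi),\qquad\sum_{k\ge L}k(k+1)\pi_k\le2q^L(L+1+\xi)^2.
$$
We have $L+1+\xi=(1+\xi)(1+L\theta)$, and the total rate is at least $N$. So the probabilities of a path and of a lasso with $k\ge L$ and mark in $d\xi$ are at most
$$
q^{L-1}(1+L\theta)\,\sfQ(d\xi)\qquad\hbox{and}\qquad\frac2z\,q^{L-1}(1+L\theta)^2\,\sfQ(d\xi).
$$
Since $q^{L-1}\le e^{1-L\theta}$, item 3 follows for integers $L\ge1$. Rounding up extends it to all $L\ge0$.

For item 4, let $c\le1$ and $k\le c/\theta$. Then $k\le z/\theta$ and $\pi_k\le q(\theta+2/(N\theta))$. Summing the rates over these $k$ gives
$$
\PP(k\theta\le c)\le\frac1N\,\EE_\sfP\sum_{1\le k\le c/\theta}\frac{4kz\pi_k}{\theta}\le4c^2\,\EE_\sfQ\Big[1+\frac{2(1+\xi)^2}{N}\Big]\le Cc^2,
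$$
by (\ref{eq:mom}). Choose $c$ so that this is at most $1/2$. Given the mark and the shape, $V\ge k$ with probability at least $1/2$. Since $z'-z\ge\theta V$, we obtain $\PP(z'-z\ge c)\ge1/4$.

Given the mark and the shape, we also have $\EE V\le3k$ and $\EE W\le3k/N$. So $z'-z=\theta V+Wz/\theta+WV$ has conditional mean at most
$$
3k\theta+\big(3zk\theta+9(k\theta)^2\big)\frac{(1+\xi)^2}{N}.
$$
By item 3, $\EE[(k\theta)^j;\ \xi\in d\xi]\le C\,\sfQ(d\xi)$ for $j=1,2$. For $1\le z\le2N$, (\ref{eq:mom}) now gives $\EE(z'-z)\le C$ and $\EE k\le C\,\EE_\sfQ(1+\xi)\le C\sqrt{N/z}$. \qed

\subsection{Long Level Paths}
\label{app:paths}

We prove Lemma~\ref{lem:paths}, using the original labels of the players. A \emph{list} $P$ is a sequence $(i_1,j_1),\dots,(i_L,j_L)$ of distinct buyers and distinct sellers. Let $\mathcal A(P)$ be the set of arrays $g$ for which there exist a matching of all buyers that contains these $L$ cells, and numbers $u_i,p_j$ with $u_0=0$, such that:
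\begin{itemize}
\item $u_i+p_j\ge g_{ij}$ in every cell;
\item equality holds in the matched cells, in the cells $(0,j)$ of unmatched sellers, and in the cells $(i_h,j_{h+1})$ for $h<L$.
\end{itemize}

{\bf Removing the slack.} Suppose that $P$ is a level path at level $\sigma$. Let $p_j$ be the prices of the outcome, and let $u_i$ be the value of $g$ in the matched cell of buyer $i$ minus her partner's price. Write $\sigma=\sigma'+\epsilon$, where $\sigma'$ is a multiple of $n^{-2}$ and $0\le\epsilon<n^{-2}$. Put $\zeta=2/n$.

Form $g'$ from $g$ by adding $\zeta-\sigma'$ in the cells $(i_h,j_h)$ and adding $\zeta$ in the cells $(i_h,j_{h+1})$. Add $(\zeta-\sigma')/2+h\epsilon$ to $u_{i_h}$, and add $(\zeta-\sigma')/2-h\epsilon$ to $p_{j_h}$. The required equalities now hold for $g'$. Every other cell in a row or column of $P$ had slack at least $\sigma$. It loses at most $\sigma$, because $L\epsilon\le\zeta/2$. Thus $g'\in\mathcal A(P)$.

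The Gumbel density $f(v)=\exp(-v-e^{-v})$ satisfies $f(v-\zeta)\le e^\zeta f(v)$ and $f(v+\sigma'-\zeta)\le e^{\zeta-\sigma'}\exp(e^{-v})f(v)$. For fixed $\sigma'$, it follows that
\begin{equation}\label{eq:com}
\sum_P\PP(g'\in\mathcal A(P))\le Ce^{-\sigma'L}\,\Xi,\qquad\Xi=\sum_P\EE\Big[{\bf1}_{\mathcal A(P)}(g)\exp\sum_hE_{i_hj_h}\Big].
\end{equation}

{\bf Bounding $\Xi$.} Let $N=n-L$. On $\mathcal A(P)$, lower the prices of matched sellers as far as possible while keeping the required equalities, so that the prices on $P$ move together. There is then a tree of tight cells, rooted at row $0$, that spans the $N$ other pairs and one vertex representing $P$. We take a union bound over matchings and such trees.

Put $a_i=e^{-u_i}$, $b_j=e^{-p_j}$, $S=\sum_{i\ge0}a_i$ and $A_P=\sum_ha_{i_h}$. The specified tight cells form a spanning tree on all rows and columns, so the logarithmic change of variables is again unimodular. The integrand is the product of $a_ib_j$ over these cells, times $\exp(-S\sum_jb_j+\sum_ha_{i_h}b_{j_h})$. By Cayley's formula, the factors contributed by the parents sum to $S^N$.

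We integrate over the $b_j$ first. Each unmatched seller gives $S^{-1}$, and each of the $N$ other matched sellers gives $S^{-2}$. Let $m_1=1$ and $m_h=2$ for $h>1$. After summing over the seller at which the tree enters $P$, the sellers of $P$ give
$$
\sum_h\frac{m_h}{S-a_{i_h}}\prod_h(S-a_{i_h})^{-m_h}\le(2L-1)S^{-2L}(1-A_P/S)^{-3}.
$$
The remaining integral over the $a_i$ is a Dirichlet integral:
$$
\int S^{-(N+2L+d)}(1-A_P/S)^{-3}\prod_{h<L}a_{i_h}\prod_{i\ge1}da_i=\frac{d!}{(n+d+L-1)!}\,\EE\big(1-{\rm Beta}(2L-1,N+d+1)\big)^{-3}.
$$
The last expectation is bounded by a constant, since $n\ge10$ and $L\le n/2$. There are $n!\,(n+d)!/(N!\,d!)$ choices of the list and the matching. Therefore
$$
\Xi\le C(2L-1)(n+d)\prod_{i=0}^{L-1}\frac{n-i}{n+d+i}\le CLn\exp\Big(-\frac{L(L-1+d)}{3n}\Big).
$$
Finally, the sum of $e^{-\sigma'L}$ over the multiples $\sigma'$ of $n^{-2}$ with $\sigma'>s-n^{-2}$ is at most $Cn^2e^{-sL}/L$. Summing (\ref{eq:com}) over these $\sigma'$ proves the lemma. \qed

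\end{document}
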